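\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{How Many Recommenders Can One Buyer's Trust Sustain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If every bad recommendation makes me more likely to ignore all of you, will any of you give up a commission so that my trust can recover? And if not, what should a recommendation cost? We study these questions in the model of D\"utting, Henzinger, and Weber, where trust starts at $p_0<1$, shrinks by a factor $l<1$ after a failure, returns to $p_0$ after a sale, and grows by a factor $g>1$, up to $p_0$, during a pause. We give each round to one of $m$ selfish recommenders, drawn uniformly at random.

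In the first part we show that there is a sharp threshold at
\[
m^*=1+\frac{g-1}{(1-l)\prod_{k\ge0}(1-l^kp_0)}.
\]
If $m\ge m^*$, then the $n$-round game has a unique subgame perfect equilibrium, nobody ever pauses, and the total revenue is bounded independently of $n$. If $m<m^*$, then the revenue is linear in $n$ in every anonymous equilibrium, i.e., whenever ties are broken without regard to the recommenders' names.

In the second part we turn to an infinite horizon with discounting. For sufficiently patient recommenders with a public random signal we determine all revenues of anonymous equilibria. As $l\to1$, the worst of them is asymptotically a fraction $\max(0,(m^*-m)/(m^*-1))$ of the optimum. Finally, for every $m$ and every discount factor, one flat, budget-balanced price per recommendation makes all anonymous equilibria of this game optimal.

\medskip\noindent{\bf Keywords:} recommendations, shared trust, banner blindness, tragedy of the commons
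\end{abstract}

\section{Introduction}

Suppose you are one of several advertisers who take turns filling the same banner. The reader does not keep a separate account for each of you. An irrelevant ad makes her less likely to look at the next one, whoever places it. If you leave the banner empty, her interest recovers a little. But the lost commission is yours alone, while most of the benefit goes to your competitors. Would you ever do it?

For a single recommender, D\"utting, Henzinger, and Weber~\cite{DHW09,DHW12} showed that much depends on such pauses. Without recovery the expected revenue is bounded over an infinite sequence of products, even if every sale restores the initial trust. With recovery a recommender who pauses regularly earns a revenue that grows linearly. They suggest pauses as a remedy for ``banner blindness''. We ask whether this remedy survives competition.

One might expect it to fail as soon as there are two competitors. In the last round there is no reason to pause, and in a finitely repeated dilemma cooperation typically unravels from the end. Nor can one recommender always protect the buyer's trust on her own. Take the parameters of the experiments in~\cite{DHW09}: $p_0=0.5$, $l=0.66$, and $g=1.33$. Since $gl<1$, trust drifts downward between sales if one of two recommenders always recommends, even if the other always pauses.

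Nevertheless, for these parameters up to \emph{six} recommenders earn a linear revenue in every anonymous equilibrium. \emph{Seven} recommenders make fewer than five sales in expectation, all together, however large the finite number of rounds. We find the location of this transition for all parameters.

\subsection{Related Work}

The trust dynamics, the bound on the revenue without recovery, and the use of the dilogarithm to estimate it are due to D\"utting et al.~\cite{DHW09}. They consider several recommenders only in a one-shot coalitional game without trust. To the best of our knowledge, competition under their trust dynamics has not been studied.

The overuse of a shared resource is a classical topic~\cite{H68}. Dynamic versions go back at least to Levhari and Mirman~\cite{LM80}, and Dutta and Sundaram~\cite{DS93} show that their equilibria need not exhibit overuse. Recently, Vahmian and Paarporn~\cite{VP26} asked when a resource survives a growing number of populations that choose extraction rates, and Salizzoni et al.~\cite{S26} used refundable deposits to support cooperation in finite games, including a resource game. Van Zandt~\cite{V04} and Anderson and de Palma~\cite{AP09} treat attention as a congested resource and show that charging for messages can help. Their models are static. Our resource differs from a fish stock in that a successful harvest replenishes it and only an unsuccessful one depletes it.

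On a technical level, we use the known correspondence between players who hold power in random turns and one agent with present bias~\cite{PP68,A03}. Our ``taxed recommender'' pays a cost of the same form as the self-control cost of Gul and Pesendorfer~\cite{GP01}. The construction in Section~\ref{sec:set} follows the method of Abreu, Pearce, and Stacchetti~\cite{APS90}. Bernheim, Ray, and Yeltekin~\cite{BRY15} apply that method to the best and worst equilibria of a present-biased saver. In Section~\ref{sec:price} we need a threshold property of the single-recommender problem, which we obtain by a standard interchange argument. See Dance and Silander~\cite{DS17} for threshold results in a related control problem.

\subsection{Our Contributions and Outline}

Our main result is the threshold $m^*$ for games with finitely many rounds and equally likely movers. For $m\ge m^*$ recovery is never used (Section~\ref{sec:many}). For $m<m^*$ every anonymous equilibrium has linear revenue (Section~\ref{sec:few}). The second statement does not follow from the observation that somebody pauses, because this changes all earlier decisions. We prove it without computing the equilibria, by comparing them with a single recommender who is taxed for pausing.

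We then show that, for an infinite horizon with sufficiently patient recommenders and a public signal, this comparison is exact (Section~\ref{sec:set}). The revenue per round of the worst anonymous equilibrium vanishes quadratically at the threshold, and it falls linearly in $m$ in the limit $l\to1$ (Section~\ref{sec:worst}).

Finally, we charge a flat price for each recommendation and pass it on to the competitors (Section~\ref{sec:price}). An arbitrarily small price restores linear revenue in all anonymous equilibria. For an infinite discounted horizon, the right price makes all of them optimal.

\section{Sharing a Buyer}\label{sec:model}

Fix $0<p_0<1$, $0<l<1$, and $g>1$. There are $m$ recommenders and $n$ rounds, numbered from $0$. The buyer's \emph{trust} $p$ is initially $p_0$. In each round a \emph{mover} is drawn uniformly and independently from the recommenders. She has two options.
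\begin{itemize}
\item \emph{Recommend.} With probability $p$ there is a sale, the mover receives $1$, and the trust becomes $p_0$. Otherwise the trust becomes $lp$.
\item \emph{Pause.} The trust becomes $\hat p=\min(gp,p_0)$.
\end{itemize}
Everybody observes the entire past. Each round begins with a public signal, drawn uniformly from $[0,1]$. Only the equilibria of Section~\ref{sec:infinite} make use of it.

Payoffs in round $t$ have weight $\delta^t$, where $0<\delta\le1$. We allow $n=\infty$ if $\delta<1$, and write $T=\sum_{t<n}\delta^t$. The \emph{revenue} is the expected discounted number of sales. The case $m=1$, $\delta=1$ is the setting with reset and recovery of~\cite{DHW09}.

\begin{definition}
An \emph{equilibrium} is a subgame perfect equilibrium. It is \emph{anonymous} if the probability that the mover recommends depends only on the signals and on the past actions and outcomes, and not on the identities of the present and past movers.
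\end{definition}

Anonymous equilibria may be mixed and history dependent. For finite $n$ they exist by backward induction, and anonymity only restricts how ties are broken. Typically there are no ties.

\begin{lemma}\label{lem:ties}
Fix $p_0,l,g,m$ and a finite $n$. For all but finitely many $\delta$ the equilibrium is unique and anonymous.
\end{lemma}
\begin{proof}
Only finitely many pairs $(t,p)$ of a round and a trust level can occur. Fix one, and fix an action for each pair in a later round. In units of round $t$, the mover's gain from recommending rather than pausing is a polynomial in $\delta$ with constant term $p>0$. It is the same for every mover. There are finitely many such polynomials. If $\delta$ is a root of none of them, backward induction selects one action at each pair.
\end{proof}

We will handle discounting by \emph{averaging}. Let $k\le n$ be an independent random integer with $\Pr[k>t]=\delta^t$ for $t<n$. Then $\E k=T$, and a discounted sum is the expectation of the undiscounted sum over the first $k$ rounds. So linear inequalities that hold for all such undiscounted sums carry over to discounted sums.

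\subsection{The Critical Number}

Let $Q(p)=\prod_{k\ge0}(1-l^kp)$. This is the probability that there is never a sale if the trust is $p$ and nobody pauses. It is positive and decreasing in $p$, and $Q(p)\ge1-p/(1-l)$. We define
\[
q=Q(p_0),\qquad m^*=1+\frac{g-1}{(1-l)q},\qquad \kappa=\frac{m-1}{m^*-1}.
\]
Thus $m<m^*$ if and only if $\kappa<1$.

The number $m^*$ can be very large. Let $\epsilon=\ln(1/l)$ and $\mathrm{Li}_2(x)=\sum_{j\ge1}x^j/j^2$. The decreasing function $-\ln(1-p_0e^{-\epsilon x})$ has integral $\mathrm{Li}_2(p_0)/\epsilon$ over $[0,\infty)$. Comparing the sum $-\ln q$ with this integral gives
\[
(1-p_0)\,e^{-\mathrm{Li}_2(p_0)/\epsilon}\le q\le e^{-\mathrm{Li}_2(p_0)/\epsilon}.
\]
So $m^*$ is linear in $g$ but exponential in $1/(1-l)$. Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cccc|}
\hline
$l$ & $0.5$ & $0.66$ & $0.9$ & $0.95$\\ \hline
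$q$ & $0.289$ & $0.168$ & $2.8\cdot10^{-3}$ & $8.3\cdot10^{-6}$\\
$m^*$ & $3.3$ & $6.8$ & $1.2\cdot10^{3}$ & $8.0\cdot10^{5}$\\ \hline
\end{tabular}
\caption{Rounded values of $q$ and $m^*$ for $p_0=0.5$ and $g=1.33$.}\label{tab}
\end{table}

\subsection{The Value of a Pause}

Suppose that nobody ever pauses. Each sale is then the last one with probability $q$. So the expected undiscounted number of sales over an infinite period, starting from trust $p$, is
\[
S(p)=\frac{1-Q(p)}{q}.
\]
One pause at trust $p$ increases this quantity by $D(p)=S(\hat p)-S(p)\ge0$.

\begin{lemma}\label{lem:D}
For all $p\in(0,p_0]$ we have $D(p)\le(m^*-1)\,p\,(1-lp)$. If $gp\le p_0$, then also $D(p)\ge(m^*-1)\,p\,Q(gp)$.
\end{lemma}
\begin{proof}
We have $-Q'(x)=\sum_{k\ge0}l^k\prod_{j\ne k}(1-l^jx)$. Each of the products is at least $Q(x)$. Each is at most $1-lx$, since it contains the factor with $j=0$ or the one with $j=1$. Hence
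\[
\frac{Q(x)}{(1-l)q}\le S'(x)\le\frac{1-lx}{(1-l)q}.
\]
Now integrate over $[p,\hat p]$. The length of this interval is at most $(g-1)p$, with equality if $gp\le p_0$.
\end{proof}

Up to a bounded term, these increases account for all sales under any strategy.

\begin{lemma}\label{lem:account}
Consider any strategy of a single recommender who starts from trust $p$. Let $x_t$ be the trust at the start of round $t$. Let $N_k$ be the number of sales in the first $k$ rounds, and let $P_k$ be the set of those rounds in which she pauses. Then
\[
\E N_k=S(p)-\E S(x_k)+\E\sum_{t\in P_k}D(x_t).
\]
\end{lemma}
\begin{proof}
Since $Q(x)=(1-x)Q(lx)$ and $1+S(p_0)=1/q$, we have
\[
S(x)=x\,(1+S(p_0))+(1-x)\,S(lx).
\]
So a recommendation leaves $N_t+S(x_t)$ unchanged in conditional expectation. A pause increases it by $D(x_t)$.
\end{proof}

\section{Recommending in Equilibrium}

\subsection{Many Recommenders}\label{sec:many}

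We begin with the case $m\ge m^*$. Here the movers need not be equally likely.

\begin{theorem}\label{thm:many}
Suppose that $m\ge m^*$ or, more generally, that in each round, independently, recommender $i$ moves with probability $\pi_i\in(0,1/m^*]$. Then always recommending is an equilibrium, and its revenue is at most $(1-q)/q$. If $n$ is finite, there is no other equilibrium.
\end{theorem}
\begin{proof}
Let $S_k(p)$ be the discounted revenue of $k\le\infty$ rounds without pauses, starting from $p$. Run this process from $p$ and from $\hat p$ with the same uniform random numbers, a sale occurring when the number is below the trust. By induction the trust in the second run is never lower, so every sale of the first run is a sale of the second. Over an infinite period the expected number of additional sales is $D(p)$. Hence $S_k(\hat p)-S_k(p)\le D(p)$.

Suppose that $i$ moves at trust $p$, that $k$ further rounds follow, and that everybody recommends in those rounds. Recommending gives her $p+\pi_i(S_{k+1}(p)-p)$, and pausing gives her $\pi_i\delta S_k(\hat p)$. The difference, divided by $\pi_i$, is
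\[
(1/\pi_i-1)\,p+S_{k+1}(p)-\delta S_k(\hat p)\ \ge\ (m^*-1)\,p-D(p)\ >\ 0,
\]
by $S_{k+1}\ge S_k$ and Lemma~\ref{lem:D}. The one-shot deviation principle shows that always recommending is an equilibrium. As the preference is strict, backward induction gives uniqueness for finite $n$. The revenue is at most $S(p_0)=(1-q)/q$.
\end{proof}

So with $m^*$ or more competitors and finitely many rounds, the outcome is the same as if the buyer were unable to regain trust during pauses.

\subsection{Few Recommenders}\label{sec:few}

For $m<m^*$ we compare the game with a problem for one decision maker. For later use we do this in a more general game: at \emph{price level} $\theta\ge0$, a mover who recommends pays $\theta/m$ to each of the other $m-1$ recommenders. Except in Lemma~\ref{lem:compare} and Section~\ref{sec:price}, the price level is $0$.

\begin{definition}
Let $d(p)=(m-1)(p-\theta)$, where $\theta$ is the price level. The \emph{taxed recommender} moves in every round and receives all sales. At trust $p$ she pays $\max(d(p),0)$ for pausing and $\max(-d(p),0)$ for recommending.
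\end{definition}

At price level $0$ she recommends for free and pays $(m-1)p$ for a pause.

\begin{lemma}\label{lem:compare}
At any price level, the revenue of every anonymous equilibrium is at least the expected discounted payoff of every strategy of the taxed recommender.
\end{lemma}
\begin{proof}
Consider any history, on or off the equilibrium path, at which the mover is about to act and the trust is $p$. Let $W$ be the revenue from this point on, in units of the current round. Let $A$ and $B$ be the same quantity given that she recommends or pauses, respectively. If she recommends with probability $\sigma$, then $W=\sigma A+(1-\sigma)B$.

By anonymity the identities of the future movers are independent of the future actions and sales. The payments sum to zero. So each recommender expects a fraction $1/m$ of the revenue of the later rounds. The mover therefore gets $B/m$ from pausing, and from recommending she gets
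\begin{equation}\label{eq:mover}
p-\frac{(m-1)\theta}{m}+\frac{A-p}{m}=\frac{A+d(p)}{m}.
\end{equation}
Hence $\sigma>0$ implies $A-B\ge-d(p)$, and $\sigma<1$ implies $B-A\ge d(p)$. It follows that
\begin{align*}
W&=B+\sigma(A-B)\ \ge\ B-\max(d(p),0),\\
W&=A+(1-\sigma)(B-A)\ \ge\ A-\max(-d(p),0).
\end{align*}
Thus, for either action, $W$ is at least the taxed recommender's expected payoff in this round plus $\delta$ times the expected value of $W$ in the next round. Iterate this inequality along the histories generated by her strategy. For finite $n$ the remainder is zero after the last round. For $n=\infty$ it tends to zero because $W$ is bounded and $\delta<1$.
\end{proof}

For $0<u\le p_0$, the \emph{$u$-strategy} recommends if and only if $p\ge u$. Let $X_u$ be its revenue before taxes. As in~\cite{DHW09}, let $\psi$ be the smallest integer with $lg^\psi\ge1$. The $u$-strategy recommends in round $0$ and never pauses more than $\psi$ times in a row. So it makes at least $k/(1+\psi)$ recommendations in the first $k$ rounds, each with success probability at least $u$. By averaging,
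\begin{equation}\label{eq:X}
X_u\ge\frac{u\,T}{1+\psi}.
\end{equation}

\begin{theorem}\label{thm:few}
Let $m<m^*$. For all $n$ and $\delta$, the revenue $W$ of every anonymous equilibrium satisfies
\begin{equation}\label{eq:few}
W\ge\Bigl(1-\frac{\kappa}{Q(gu)}\Bigr)X_u\qquad\text{for all }0<u\le p_0/g.
\end{equation}
In particular,
\[
W\ge c\,(1-\kappa)^2\,T,\qquad\text{where } c=\frac{p_0(1-l)}{4g(1+\psi)}.
\]
\end{theorem}
\begin{proof}
Let the taxed recommender follow the $u$-strategy. She pauses only at trust levels $x<u$. By Lemma~\ref{lem:D}, the tax for such a pause is
\[
(m-1)\,x=\kappa\,(m^*-1)\,x\le\frac{\kappa}{Q(gu)}\,D(x).
\]
Since $S(x_k)\le S(p_0)$, Lemma~\ref{lem:account} gives $\E\sum_{t\in P_k}D(x_t)\le\E N_k$. So for every $k$ her expected tax in the first $k$ rounds is at most $\kappa\,\E N_k/Q(gu)$. Averaging and Lemma~\ref{lem:compare} give~\eqref{eq:few}.

Now take $u=p_0(1-l)(1-\kappa)/(2g)$. Then $Q(gu)\ge1-gu/(1-l)\ge(1+\kappa)/2$. Hence the factor in~\eqref{eq:few} is at least $(1-\kappa)/(1+\kappa)\ge(1-\kappa)/2$, and the second claim follows from~\eqref{eq:X}.
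\end{proof}

For $\delta=1$ we have $T=n$, and Theorems~\ref{thm:many} and~\ref{thm:few} establish the threshold. They meet because the two bounds of Lemma~\ref{lem:D} agree as $p\to0$. Relative to the commission it gives up, a pause is most valuable when trust is almost gone. If it does not pay there, it pays nowhere. If it does, the taxed recommender can make all her pauses there, and she can do so again after every sale.

\subsection{Few Recommenders, Slow Loss of Trust}

No strategy earns more than $p_0T$. If trust is lost slowly, anonymous equilibria earn nearly a fraction $1-\kappa$ of this amount, or more.

\begin{theorem}\label{thm:slow}
Fix $p_0$, $g$, and $\eta>0$. There is an $l_0<1$ such that, for all $l>l_0$, all $m<m^*$, and all $n$ and $\delta$, every anonymous equilibrium has revenue at least $(1-\kappa-\eta)\,p_0T-1$.
\end{theorem}
\begin{proof}
Let $u=(1-l)^2$ and $j=\lceil(1-l)^{-1/2}\rceil$. As $l\to1$ we have $l^j\to1$ and $Q(gu)\ge1-g(1-l)\to1$. For $l$ close to $1$ we also have $\psi=1$, $gu\le p_0$, and $p_0l^j\ge u$.

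Under the $u$-strategy the times between sales are independent and identically distributed. Let $\mu$ be their mean. Starting from $p_0$, the strategy recommends in each of the first $j$ rounds, with success probability at least $p_0l^j$. Afterwards any two consecutive rounds contain a recommendation with success probability at least $u$. Hence
\[
\mu\le\frac{1}{p_0l^j}+(1-p_0l^j)^j\cdot\frac2u.
\]
The right side tends to $1/p_0$, because $1/u\le j^4$. By Wald's identity $\mu\,(\E N_k+1)\ge k$, and so $X_u\ge T/\mu-1$.

We may assume $\eta<1-\kappa$. Choose $l_0$ such that $1/Q(gu)\le1+\eta/2$ and $1/\mu\ge(1-\eta/2)p_0$ for $l>l_0$. Then the factor in~\eqref{eq:few} lies between $1-\kappa-\eta/2$ and $1$. The revenue is thus at least $(1-\kappa-\eta/2)(1-\eta/2)\,p_0T-1\ge(1-\kappa-\eta)\,p_0T-1$.
\end{proof}

\section{Without a Last Round}\label{sec:infinite}

Now let $n=\infty$ and $\delta<1$. We show that in this game the lower bounds above are essentially attained. For a bounded function $F$ on $(0,p_0]$ define
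\[
\cA F(p)=p+\delta\bigl(pF(p_0)+(1-p)F(lp)\bigr),\qquad \cB F(p)=\delta F(\hat p).
\]
Let $H(p)$ be the optimal revenue of a single recommender who starts from $p$, and let $L(p)\le H(p)$ be the optimal payoff of the taxed recommender. These are the unique bounded solutions of
\begin{equation}\label{eq:bellman}
H=\max(\cA H,\ \cB H),\qquad L=\max(\cA L,\ \cB L-d),
\end{equation}
where $d(p)=(m-1)p$. Both $\cA$ and $\cB$ map nondecreasing functions to nondecreasing functions. So $H$ is nondecreasing, by value iteration.

\begin{lemma}\label{lem:L}
Let $\bar\kappa=\min(\kappa,1)$. Then $L\le(1-\bar\kappa)H+\bar\kappa S$. If $\kappa<1$, then also $L\le S+C(1-\kappa)^2\,T$, where $C=(m^*-1)/(4l)$.
\end{lemma}
\begin{proof}
Fix any strategy and a starting trust $p$. Lemma~\ref{lem:account} and $S\ge0$ give
\begin{equation}\label{eq:NS}
\E N_k\le S(p)+\E\sum_{t\in P_k}D(x_t).
\end{equation}
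By Lemma~\ref{lem:D} we have $d(x)\ge\bar\kappa D(x)$. So the expected tax in the first $k$ rounds is at least $\bar\kappa(\E N_k-S(p))$, and the expected payoff is at most $(1-\bar\kappa)\E N_k+\bar\kappa S(p)$. For $\kappa<1$ the same lemma gives
\[
D(x)-d(x)\le(m^*-1)\,x\,(1-\kappa-lx)\le C(1-\kappa)^2.
\]
By~\eqref{eq:NS} the expected payoff is then also at most $S(p)+C(1-\kappa)^2k$. Both claims follow by averaging.
\end{proof}

\subsection{The Set of Equilibrium Revenues}\label{sec:set}

\begin{theorem}\label{thm:set}
Fix $p_0,l,g$ and $m\ge2$, and let $n=\infty$. For all $\delta$ sufficiently close to $1$, the set of revenues of anonymous equilibria is exactly $[L(p_0),H(p_0)]$.
\end{theorem}
\begin{proof}
All such revenues lie in this interval, by Lemma~\ref{lem:compare} and the definition of $H$. For the converse we first show that, for $\delta$ close to $1$,
\begin{equation}\label{eq:room}
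H\ge L+d\qquad\text{and}\qquad\cA H\ge L\qquad\text{on }(0,p_0].
\end{equation}
From trust $p$ it takes $j=\lceil\log_g(p_0/p)\rceil$ pauses to reach $p_0$. If $\delta\ge1/g$, then $\delta^j\ge p/(gp_0)$. With~\eqref{eq:X} for $u=p_0$ we get
\[
H(p)\ge\frac{p\,T}{g(1+\psi)},\qquad\text{whereas}\qquad S(p)\le\frac{p}{(1-l)q}.
\]
Note that $\bar\kappa>0$ and that $T\to\infty$ as $\delta\to1$. So for $\delta$ close to $1$ we have $S\le H/2$ and $d\le\bar\kappa H/2$ on all of $(0,p_0]$. Lemma~\ref{lem:L} then gives $L\le(1-\bar\kappa/2)H$, which implies the first inequality in~\eqref{eq:room}. Since $H$ is nondecreasing and $\psi$ pauses undo a failure,
\[
\cA H(p)\ge\delta H(lp)\ge\delta^{1+\psi}H(p).
\]
This implies the second inequality once $\delta^{1+\psi}\ge1-\bar\kappa/2$.

As $\cA L\le L\le\cA H$, there is a $\lambda(p)\in[0,1]$ with $L=\lambda\,\cA H+(1-\lambda)\,\cA L$. Consider the following anonymous profile with two modes.
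\begin{itemize}
\item \emph{High.} The mover takes a fixed action that attains the maximum for $H(p)$ in~\eqref{eq:bellman}. If she complies, the next mode is High.
\item \emph{Low.} The mover recommends. If she complies, the next signal selects High with probability $\lambda(p)$ and Low otherwise.
\end{itemize}
After any deviation the next mode is Low. The revenue in mode High is $H$. The revenue $V$ in mode Low satisfies $V=\lambda\,\cA H+(1-\lambda)\,\cA V$. The right side is a contraction in $V$, so $V=L$.

We check one-shot deviations with~\eqref{eq:mover}, multiplying all payoffs by $m$.

\emph{Case 1:} The mode is Low. Complying gives $L+d$ and pausing gives $\cB L$. By~\eqref{eq:bellman}, $\cB L\le L+d$.

\emph{Case 2:} The mode is High and the mover should recommend. Complying gives $H+d$ and pausing gives $\cB L\le\cB H\le H$.

\emph{Case 3:} The mode is High and the mover should pause. Complying gives $H$ and recommending gives $\cA L+d\le L+d$. By~\eqref{eq:room}, this is at most $H$.

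So the profile is an equilibrium for either initial mode. Choosing the initial mode with the first signal gives every revenue in the interval.
\end{proof}

\subsection{The Worst Equilibrium}\label{sec:worst}

Let $W_{\min}$ be the infimum of the revenues of anonymous equilibria, and let $\mathrm{OPT}=H(p_0)$.

\begin{theorem}\label{thm:worst}
Let $n=\infty$ and $m\ge2$.
\begin{enumerate}
\item[(a)] If $m<m^*$, then for all $\delta$ sufficiently close to $1$ we have $W_{\min}\le(1-\kappa)\,\mathrm{OPT}+1/q$ and
\[
c\,(1-\kappa)^2\,T\ \le\ W_{\min}\ \le\ C\,(1-\kappa)^2\,T+1/q.
\]
\item[(b)] Fix $p_0$, $g$, and $\eta>0$. There is an $l_0<1$ such that for all $l>l_0$, all $m\ge2$, and all $\delta$ sufficiently close to $1$ (depending also on $l$ and $m$),
\[
\left|\frac{W_{\min}}{\mathrm{OPT}}-\max\Bigl(0,\frac{m^*-m}{m^*-1}\Bigr)\right|\le\eta.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
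By Theorem~\ref{thm:set}, $W_{\min}=L(p_0)$. Part (a) follows from Theorem~\ref{thm:few}, Lemma~\ref{lem:L}, and $S(p_0)<1/q$. In part (b) the maximum equals $1-\bar\kappa$, and $p_0T/(1+\psi)\le\mathrm{OPT}\le p_0T$. As $T\to\infty$, Lemma~\ref{lem:L} gives the upper bound on the ratio. The lower bound is trivial for $m\ge m^*$. For $m<m^*$ it follows from Theorem~\ref{thm:slow} with $\eta/2$ in place of $\eta$.
\end{proof}

The two parts describe different limits. If $p_0$, $l$, and $m$ are fixed and $g$ decreases to the value at which $m^*=m$, then $c$ stays bounded away from zero and $C$ stays bounded. So for patient recommenders the worst revenue per round vanishes quadratically. If instead $l\to1$, the fraction of the optimum that is lost is asymptotically proportional to the number of competitors, until nothing is left.

\section{The Price of a Recommendation}\label{sec:price}

Suppose that the owner of the banner wants to prevent this loss. The harm done by a recommendation varies with the buyer's trust, so one might expect that its price has to vary, too. We show that a flat price is enough. Recall that at price level $\theta$ a recommendation costs $(1-1/m)\theta$, and that this amount is divided among the other recommenders. Their total payoff therefore still equals the revenue.

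We need the following auxiliary fact about a single recommender.

\begin{lemma}\label{lem:sign}
Let $n=\infty$, $\delta<1$, and $\Delta=\cA H-\cB H$. There is a $\theta^*\in[0,p_0]$ such that $\Delta(p)\ge0$ for $p>\theta^*$ and $\Delta(p)\le0$ for $p<\theta^*$.
\end{lemma}
\begin{proof}
On $[p_0/g,p_0]$ the function $\cB H$ is constant, so $\Delta$ is nondecreasing there. Moreover $\Delta(p_0)>0$, because $H(p_0)>\delta H(p_0)$.

Write $\Delta_\pm=\max(\pm\Delta,0)$, so that $H=\cB H+\Delta_+=\cA H+\Delta_-$. Let $p\le p_0/g$. Substitute the first expression for $H(lp)$ in $\cA H(p)$, and the second for $H(gp)$ in $\cB H(p)$. This gives
\begin{equation}\label{eq:swap}
\Delta(p)=p\,e(p)+\delta(1-p)\Delta_+(lp)-\delta\Delta_-(gp),
\end{equation}
where $e(p)=(1-\delta g)(1+\delta H(p_0))+\delta^2(g-1)H(glp)$ is nondecreasing.

If $e(p)\le0$, then $e(l^kp)\le0$ for all $k$, and~\eqref{eq:swap} gives $\Delta_+(p)\le\delta^k\Delta_+(l^kp)\to0$. Hence $\Delta(p)\le0$. In particular, if $e(p_0/g)\le0$, then $\Delta\le0$ on $(0,p_0/g]$, and the claim follows from monotonicity on $[p_0/g,p_0]$.

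Suppose instead that $e(p_0/g)>0$. By~\eqref{eq:swap}, $e(p)>0$ and $\Delta(gp)\ge0$ together imply $\Delta(p)\ge0$. So $\Delta(p_0/g)\ge0$, and thus $\Delta\ge0$ on $[p_0/g,p_0]$. By induction on $\lceil\log_g(p_0/p)\rceil$ we get $\Delta(p)\ge0$ whenever $e(p)>0$. Take $\theta^*=\inf\{p:e(p)>0\}$.
\end{proof}

\begin{theorem}\label{thm:price}
The following holds for every number $m$ of recommenders.
\begin{enumerate}
\item[(a)] For all $n$ and $\delta$ and every price level $\theta\in(0,p_0]$, every anonymous equilibrium has revenue at least $X_\theta\ge\theta T/(1+\psi)$.
\item[(b)] Let $n=\infty$ and $\delta<1$. At price level $\theta^*$, which does not depend on $m$, anonymous equilibria exist and each of them has revenue $\mathrm{OPT}$.
\end{enumerate}
\end{theorem}
\begin{proof}
At price level $\theta$, a taxed recommender who recommends when $p>\theta$ and pauses when $p<\theta$ pays no tax, whatever she does at $p=\theta$. Part (a) follows from Lemma~\ref{lem:compare} and~\eqref{eq:X}.

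For (b), take such a strategy for $\theta^*$, with an optimal action at $p=\theta^*$. By Lemma~\ref{lem:sign} it attains $H$. So by Lemma~\ref{lem:compare} every anonymous equilibrium has revenue $H(p_0)$. If everybody follows this strategy, then by~\eqref{eq:mover} the mover's gain from recommending rather than pausing is $(\Delta(p)+(m-1)(p-\theta^*))/m$. Both terms weakly favor the prescribed action, so the strategy is an equilibrium.
\end{proof}

To collect this price, the owner only has to count recommendations. She does not have to observe the sales or the buyer's current trust.

\section{Discussion and Future Work}

Suppose you share a buyer with equally active competitors for a known number of rounds. Will anybody let her recover? We found that the answer depends on one number, and that this number is governed by the same probability $q$ that bounds the revenue without recovery. With fewer than $m^*$ recommenders, self-interest produces enough pauses for a linear revenue in every anonymous equilibrium. With $m^*$ or more it produces none. In that case it is not enough to advise advertisers to show fewer ads, but it helps to make them pay each other a fixed amount for each ad.

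Several questions remain. For $m<m^*$ our matching upper bounds concern the infinite horizon. What is the exact revenue per round of the backward induction outcome, and does it jump at the threshold? For an infinite horizon anonymity is a real restriction, since it rules out punishments aimed at one recommender. What is the threshold if these are allowed? And when is the revenue unbounded if a few large recommenders share the buyer with many small ones?

\end{document}
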